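# Zig-Zag generative models need no smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise deterministic generative models were proposed as an alternative to diffusion models. We show that they solve sampling problems which diffusion models cannot. We construct a variance exploding Zig-Zag model that is trained by ratio matching and simulated exactly. Suppose that the density of the data relative to the standard Gaussian on $\mathbb R^d$ is merely measurable, and changes by at most a factor $\kappa$ when one coordinate is modified. Given a network with small training error, the model reaches accuracy $\varepsilon$ in total variation with $O(\kappa d\log^2(\kappa d/\varepsilon))$ scalar evaluations. On the same class, with $\kappa$ constant, no terminating algorithm reaches accuracy $1/10$ from exact scores, and $e^{\Omega(d)}$ queries are needed even if the data density can also be evaluated.

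We then determine exactly what the two families can generate. A class of densities on a cube can be sampled at bounded cost by diffusion models if and only if it is relatively compact in $L^1$, and by Zig-Zag models if and only if it is *weakly* relatively compact in $L^1$. No model built on a bounded regression function generates more classes than the Zig-Zag model.

## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a Gaussian noising process, using a network that approximates the scores of the noised laws. Their complexity has been sharpened in a long line of work (Chen et al., 2023; Benton et al., 2024; Chen et al., 2026a). It is now known that $\widetilde\Theta(\sqrt d)$ evaluations are necessary and sufficient with very accurate scores, and $\widetilde\Theta(d)$ when the score error is comparable to the target accuracy (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). Guarantees in total variation always involve a regularity parameter. Either the data are smoothed by early stopping, or a quantity such as their Fisher information is assumed bounded (Conforti et al., 2025).

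Bertazzi et al. (2024) replaced the diffusion by a piecewise deterministic Markov process (PDMP), in particular by the Zig-Zag process (ZZP) of Bierkens et al. (2019). They expressed the backward jump rates through density ratios and learned these with the loss of Hyvärinen (2007). Their error bound assumes control of the ratios in $L^1$ and leaves out the cost of simulation. Duong et al. (2025) used a closely related forward process for flow matching and proved that the resulting velocity field is bounded. These works leave a basic question open: is there a sampling task that a PDMP model performs efficiently and that no algorithm based on scores does? We answer it positively and identify the classes of densities on which the two families differ.

The paper contains three results.

1) We analyse a variance exploding ZZP, a variant that Bertazzi et al. (2024) left for future work. Theorem 1 bounds its total variation error by the excess training loss, with no discretisation error, no early stopping and no continuity assumption on the density. The cost is nearly linear in $d$, and it is stable under measurable perturbations of the log-density with bounded differences. Exact simulation at nearly linear cost was obtained earlier for discrete diffusions (Chen and Ying, 2024), and for smooth continuous targets after quantisation (Huang et al., 2025).

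2) We prove that diffusion models have no such stability (Theorem 2). The lower bound applies to every algorithm, to exact scores, and to other noising processes with transition densities. Theorem 3 gives a version at finite resolution. The closest earlier lower bounds are those of Xun and Price (2026), who hide the informative noise level from the sampler, and of Kou and Wang (2026), who treat anisotropic boxes. Both use approximate scores, and both bounds are at most linear in $d$.

3) We characterise the classes of densities that each family generates (Theorem 4). Diffusion models correspond to the Kolmogorov–Riesz compactness criterion, and Zig-Zag models to the Dunford–Pettis criterion.

We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and denote the standard Gaussian measure by $\gamma$. The letters $C,C_0,C_1$ denote universal constants.

## 2 A variance exploding Zig-Zag generative model

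### 2.1 The forward process

Fix an integer $c\ge2$ and times $t_0,T>0$, and set
$$
\lambda(t)=\frac{c}{t+t_0},\qquad L=\int_0^T\lambda(t)\,dt=c\log(1+T/t_0).
$$
The forward process $(X_t,V_t)$ lives on $\mathbb R^d\times\{-1,1\}^d$. Initially $X_0$ follows the data distribution $\mu_\star$, and $V_0$ is uniform and independent of $X_0$. The position moves with velocity $V_t$. Each component of the velocity changes sign at the points of its own Poisson process of intensity $\lambda$. This is the ZZP with zero potential and a time-dependent refreshment rate.

Let $\mathscr R_i$ change the sign of the $i$-th coordinate, and write $g^i(x,v)=g(x,\mathscr R_iv)$. If $\mu_\star$ has density $f$, then $(X_t,V_t)$ has density
$$
p_t(x,v)=\mathbb E\big[f(x-D_t)\,\mathbf 1\{V_t=v\}\big],\qquad D_t=\int_0^tV_u\,du. \tag{1}
$$
The law of each coordinate of $D_t$ has atoms at $\pm t$. Thus (1) integrates $f$ over the coordinates that have flipped and evaluates it pointwise in the others. This is the source of the separation from diffusions, which smooth all coordinates immediately.

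For $\tau>0$, define a probability density on $\mathbb R\times\{-1,1\}$ by
$$
\beta_\tau(x,v)=Z_c^{-1}\,\tau^{-2c}\,(\tau+vx)_+^{c}\,(\tau-vx)_+^{c-1}.
$$
To sample from it, draw $W\sim\mathrm{Beta}(c,c)$, set $x=\tau(2W-1)$, and take $v=1$ with probability $W$.

**Proposition 1.** *Let $d=1$. If the process starts from $(X_0,V_0)\sim\beta_{t_0}$, its law at time $t$ is $\beta_{t+t_0}$. If it starts from $X_0=x$ with $V_0$ uniform, then for $t\ge2t_0$,*
$$
\mathrm{TV}\big(\mathcal L(X_t,V_t),\beta_{t+t_0}\big)\le e^{-c/4}+\frac{2c(|x|+t_0)}{t}.
$$

The link between flip rates proportional to $1/t$ and Beta laws is classical (Foong and van Kolck, 1992; Garra and Orsingher, 2016). Appendix A.2 proves the form stated here.

### 2.2 Learning the backward rates

Following Bertazzi et al. (2024), the backward process should flip coordinate $i$ at rate $\lambda(t)r_i$, where $r_i=p_t^i/p_t$. A *network* is any measurable family $s_i(x,v,t)\in[0,\infty]$, $i=1,\dots,d$. Let $\mathbf G(r)=(1+r)^{-1}$. We use their ratio matching loss, with time density $\lambda/L$:
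$$
\ell_{\mathrm E}(s)=\int_0^T\frac{\lambda(t)}{L}\sum_{i=1}^d\mathbb E\Big[\mathsf e_i(X_t,V_t,t)^2+\mathsf e_i(X_t,\mathscr R_iV_t,t)^2\Big]dt,\qquad \mathsf e_i=|\mathbf G(s_i)-\mathbf G(r_i)|.
$$
The target $\mathbf G(r_i)=p_t/(p_t+p_t^i)$ is the conditional probability of one velocity bit given the rest of the state. We set it to $1/2$ where the denominator vanishes. Up to an additive constant, $\ell_{\mathrm E}$ is a squared classification loss that can be estimated from samples (Bertazzi et al., 2024, Proposition 3).

### 2.3 Exact simulation of the backward process

We cap the network at a level $K$, setting $\bar s_i=s_i\wedge K$, and use Poisson thinning (Lewis and Shedler, 1979).

**Algorithm 1.**

1. Draw $(x,v)\sim\beta_{T+t_0}^{\otimes d}$ and a Poisson process on $[0,T]$ of intensity $Kd\,\lambda$.
2. Let $t$ decrease from $T$ to $0$, with $dx/dt=v$.
3. At each Poisson time $t$, choose $i$ uniformly and flip $v_i$ with probability $\bar s_i(x,v,t)/K$.
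4. Return the position at time $0$. Its law is denoted by $\bar\mu$.

Each Poisson time costs one scalar evaluation of the network. The number of evaluations is Poisson with mean $KdL$, so it exceeds $2KdL$ with probability at most $e^{-KdL/3}$.

## 3 A total variation bound without smoothness

We make one assumption on the data.

**H1.** *The law $\mu_\star$ has a Lebesgue density $f$, and $\int|x_i|\,d\mu_\star\le R$ for every $i$.*

The flux lost by capping the rates is measured by
$$
\Gamma_i(t)=\sum_v\int\big(p_t^i-Kp_t\big)_+dx,\qquad \Gamma=\sum_{i=1}^d\int_0^T\lambda(t)\Gamma_i(t)\,dt .
$$

**Proposition 2.** *Assume H1. For every network $s$ and every $K>0$,*
$$
\mathrm{TV}(\mu_\star,\bar\mu)^2\le \mathrm{TV}\big(p_T,\beta_{T+t_0}^{\otimes d}\big)+6\,\Gamma+9(1+K)^2L\,\ell_{\mathrm E}(s).
$$

We control $\Gamma$ through the modulus
$$
\Omega_K(\sigma)=\sum_{i=1}^d\ \sup_{|u|\le\sigma}\int\big(f(x)-Kf(x+ue_i)\big)_+dx,
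$$
where $e_i$ is the $i$-th basis vector. For $K=1$ this is an $L^1$ modulus of continuity. For $K>1$ it ignores all oscillations by a factor at most $K$, however fast they are. We also write $f_i(x)$ for the conditional density of $x_i$ given the other coordinates.

**Theorem 1.** *Assume H1. Let $\varepsilon\in(0,1/2]$, $\sigma\in(0,R]$ and $K\ge3$. For a sufficiently large $C_0$, set*
$$
M=\frac{C_0dR}{\sigma\varepsilon},\qquad c=\lceil12\log M\rceil,\qquad t_0=\sigma M^{-3},\qquad T=\sigma M^3,
$$
*so that $L=O(\log^2M)$. Then, for every network $s$, Algorithm 1 makes $KdL$ scalar evaluations on average and*
$$
\mathrm{TV}(\mu_\star,\bar\mu)^2\le\varepsilon^2+6L\,\Omega_K(\sigma)+9(1+K)^2L\,\ell_{\mathrm E}(s). \tag{2}
$$
*If $\mu_\star$ is supported in $[-R,R]^d$, then for any $B>0$ one may replace $\Omega_K(\sigma)$ in (2) by*
$$
\sum_{i=1}^d\mu_\star(f_i>B)+\frac{8dRB}{K}. \tag{3}
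$$

Both results are proved in Appendix A. The scale $\sigma$ enters the cost only through logarithms. If $f$ has Fisher information $I$, then $\Omega_3(\sigma)\le\sigma\sqrt{dI}$, so the usual setting for diffusion models is covered at cost $\widetilde O(d)$.

Bound (3) allows arbitrary hard constraints. On $[-1,1]^d$, every density with $f_i\le B$ for all $i$ is generated at cost $O(d^2B\varepsilon^{-2}\log^4(d/\varepsilon))$.

For our main application, say that a measurable $h>0$ has *$\kappa$-bounded ratios* if $h(x)\le\kappa h(y)$ whenever $x$ and $y$ differ in one coordinate. This condition allows strong dependence between coordinates and a global oscillation of $\kappa^d$.

**Corollary 1.** *Let $\mu_0$ be any law on $[-1,1]^d$, let $\varsigma\in(0,1]$, and let $\mu_\star=h\cdot(\mu_0*\mathcal N(0,\varsigma^2I_d))$, where $h$ has $\kappa$-bounded ratios. There are parameters depending only on $d,\kappa,\varsigma,\varepsilon$, with $K=3\kappa$ and $L=O(\log^2(\kappa d/(\varsigma\varepsilon)))$, for which*
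$$
\mathrm{TV}(\mu_\star,\bar\mu)^2\le2\varepsilon^2+144\,\kappa^2L\,\ell_{\mathrm E}(s).
$$

**Remark 1 (Singular data).** The law $\bar\mu$ always has a density, so absolute continuity cannot be dropped from H1. The time reversal formula of Bertazzi et al. (2024, Proposition 1) also needs a hypothesis of this kind. For $d=1$ and $\mu_\star=\delta_0$, the law at time $t$ has an atom at $(t,1)$ and none at $(t,-1)$, so their balance equation has no solution. Our proofs do not use that formula.

## 4 Comparison with diffusion models

A *sampler* is any measurable randomised procedure that queries an oracle adaptively and returns a point. Computation between queries is free. It has *accuracy $\varepsilon$* on a class if its output is within $\varepsilon$ of the target in total variation, for every target in the class.

### 4.1 Lower bounds

Let $\mathcal G_\kappa$ be the class of probability measures $h\gamma$ such that $h$ has $\kappa$-bounded ratios. By Corollary 1, the Zig-Zag model generates $\mathcal G_\kappa$ with $O(\kappa d\log^2(\kappa d/\varepsilon))$ scalar evaluations of an approximate network.

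We give the competing sampler two exact oracles. An *integral query* chooses any $\phi\in L^1(\gamma)$ and receives $\int\phi\,d\mu_\star$. A *point query* chooses $x$ and receives $h(x)$.

Write $\rho_t=\mu_\star*\mathcal N(0,tI_d)$. For $t>0$, the values $\rho_t(x)$ and $\nabla\log\rho_t(x)$ are obtained from $d+1$ integral queries. More generally, a posterior mean under a noising process with transition densities is a ratio of such integrals. This includes underdamped Langevin noising and Gaussian flow matching. Point queries additionally permit Metropolis or importance sampling corrections with the true density.

**Theorem 2.**

*(i) For every $d\ge1$, no sampler that uses only integral queries, and halts almost surely on every target in $\mathcal G_3$, has accuracy $1/10$ on $\mathcal G_3$.*

*(ii) Let $d\ge16$. If a sampler makes at most $N$ integral and point queries and has accuracy $1/10$ on $\mathcal G_{64}$, then $N\ge e^{d/8}/6-1$.*

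Theorem 2 uses arbitrarily fine oscillations. The next result shows how the gap opens at finite resolution. Let $\mathcal G^{(b)}\subset\mathcal G_3$ consist of the product measures with
$$
h(x)\propto\prod_{i=1}^d\Big(2+\operatorname{sign}\sin\frac{\pi(x_i-\vartheta_i)}{w_i}\Big),\qquad w_i\in\{2^{-1},\dots,2^{-b}\},\quad\vartheta_i\in\mathbb R,
$$
where $\operatorname{sign}0=1$. Up to the shifts $\vartheta_i$, these are Gaussian priors updated by a noisy observation of one binary digit of each coordinate.

**Theorem 3.** *Let $\eta\in(0,1]$. Suppose that a sampler reads at most $N$ scalar coordinates of a score estimate. Suppose that it has accuracy $1/10$ on $\mathcal G^{(b)}$ whenever every coordinate of the estimate is within $\eta$ of that of $\nabla\log\rho_t(x)$, for all $t>0$ and all $x$. Then*
$$
N\ge\frac{d\,b}{C\log(b+\log(8/\eta))}.
$$

Thus a score-based sampler pays for every bit of every coordinate, while the cost of the Zig-Zag model does not depend on $b$. Appendix B contains both proofs.

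### 4.2 The classes that can be generated

We compare three families of models, each with its own notion of an $\eta$-accurate network.

- For the *diffusion model*, $\hat s$ is $\eta$-accurate if $\sup_{t>0}t\,\mathbb E_{\rho_t}|\hat s_t-\nabla\log\rho_t|^2\le\eta$.
- For a *Zig-Zag model*, specified by $(c,t_0,T)$, the network $s$ is $\eta$-accurate if $\ell_{\mathrm E}(s)\le\eta$.
- A *bounded regression model* is any rule that assigns to each target $\mu_\star$ a measurable function $g_{\mu_\star}:\mathsf Z\to[0,1]$ on a fixed query space. A network is $\eta$-accurate if it is uniformly within $\eta$ of $g_{\mu_\star}$.

A family *generates* a class $\mathcal C$ if, for every $\varepsilon>0$, there are a model in the family, a tolerance $\eta>0$, and a sampler with a bounded number of network evaluations that has accuracy $\varepsilon$ on $\mathcal C$ for all $\eta$-accurate networks. The sampler may depend on $\mathcal C$ and need not simulate a backward process.

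**Theorem 4.** *Let $\mathcal C$ be any class of probability densities on $[-1,1]^d$.*

*(i) The diffusion model generates $\mathcal C$ if and only if $\mathcal C$ is relatively compact in $L^1$.*

*(ii) The following are equivalent:*

- *(a) Zig-Zag models generate $\mathcal C$;*
- *(b) bounded regression models generate $\mathcal C$;*
- *(c) $\mathcal C$ is weakly relatively compact in $L^1$.*

By the Kolmogorov–Riesz theorem, the condition in (i) means that the densities share an $L^1$ modulus of continuity. By the Dunford–Pettis theorem, (c) means only that they are uniformly integrable. For example, a bound on relative entropy suffices for Zig-Zag models. It cannot replace the bound on Fisher information in guarantees for diffusion models.

The argument behind (ii) also shows that the dimension dependence in Corollary 1 is optimal up to logarithms.

**Proposition 3.** *Let $d\ge16$ and $\eta\in(0,1/2]$. In any bounded regression model, a sampler with accuracy $1/10$ on $\mathcal G_{32}$ for all $\eta$-accurate networks needs at least $(d/8-2)/\log\lceil1/\eta\rceil$ evaluations.*

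These two statements are proved in Appendix C.

## 5 Discussion and conclusions

For sampling in total variation, diffusion models need uniform regularity of the data. Zig-Zag models need only that the data do not concentrate on sets of small volume.

The separation has limits. It concerns guarantees that are uniform over a class, and it does not hold in weak metrics, where early stopping is harmless. At resolution $2^{-b}$, known upper bounds for diffusion models show that the gap is at most polynomial in $b$ and $d$. On smooth data with very accurate scores, diffusion samplers make fewer network calls than Algorithm 1, although each of their calls returns $d$ numbers.

As is usual in this literature, we have not shown that a given architecture attains a small loss. Our guarantee also needs the full velocity vector as an input, so it does not cover the simplified network that Bertazzi et al. (2024) use for images. Finally, the advantage comes from coordinates that have not yet jumped. Other models with finitely many jumps, such as those of Ren et al. (2025), may share it.

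# Appendix

Appendix A proves the results of Sections 2 and 3. Appendix B proves the lower bounds, and Appendix C proves the characterisation.

## A Proofs for the Zig-Zag model

Integrals over the state space include the sum over $v$. In dimension one we write $g^\flat(x,v)=g(x,-v)$. The mass of the positive part of a signed measure $g$ is denoted by $\|g_+\|$. It is a subadditive and convex function of $g$.

### A.1 Evolution equations

Let $q_t$ be the law of the state of Algorithm 1 at time $t$. Both processes are driven by Poisson clocks of bounded intensity. Free transport and flips preserve the product of Lebesgue and counting measure, so $q_t$ has a density.

Conditioning on the most recent ring of the clock gives Duhamel's formula in $L^1$ for the equations
$$
\mathrm Dp_t=\lambda\sum_i(p_t^i-p_t),\qquad-\mathrm Dq_t=\lambda\sum_i\big((\bar s_iq_t)^i-\bar s_iq_t\big),\qquad\mathrm D=\partial_t+v\cdot\nabla_x. \tag{4}
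$$
Explicitly, for suitable versions and almost every $(x,v)$, the maps $t\mapsto p_t(x+tv,v)$ and $t\mapsto q_t(x+tv,v)$ are absolutely continuous, with derivatives given by (4). The right-hand sides are integrable over time and space. Solutions in this sense are unique by Gronwall's inequality.

### A.2 Proof of Proposition 1

We have $\mathrm D(\tau-vx)=0$ and $\mathrm D(\tau+vx)=2$, where $\tau=t+t_0$. Moreover,
$$
\beta_\tau+\beta_\tau^\flat=2Z_c^{-1}\tau^{1-2c}(\tau^2-x^2)_+^{c-1}.
$$
Therefore
$$
\mathrm D\beta_\tau=-\frac{2c}{\tau}\beta_\tau+\frac c\tau(\beta_\tau+\beta_\tau^\flat)=\lambda(t)(\beta_\tau^\flat-\beta_\tau),
$$
and the first claim follows from uniqueness.

For the second claim, we show that for fixed $V_0$, any $a\in\mathbb R$ and $t\ge2t_0$,
$$
\mathrm{TV}\big(\mathcal L(D_t+a,V_t),\mathcal L(D_t,V_t)\big)\le e^{-c/4}+2c|a|/t. \tag{5}
$$
We may assume $|a|\le t/2$, since otherwise the bound exceeds one. The distance between a measure and its translate does not depend on the sign of the translation. Applying this separately for each value of $V_t$, we may replace $D_t+a$ by $D_t+|a|V_t$.

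Let $u_1<\dots<u_n$ be the flip times in $[0,t]$, and set $u_0=0$. Their joint density is $e^{-\int_0^t\lambda}\prod_j\lambda(u_j)$. On the event
$$
E=\{n\ge1,\ u_n-u_{n-1}>|a|/2\},
$$
move $u_n$ to $u_n-|a|/2$. This preserves $V_t$ and adds $|a|V_t$ to $D_t$. Since $\lambda$ is decreasing, the image of the law restricted to $E$ is dominated by the original law. The two laws being compared therefore share a component of mass $\mathbb P(E)$.

The probability of no flip in $[t/2,t]$ is
$$
\Big(\frac{t/2+t_0}{t+t_0}\Big)^c\le(2/3)^c\le e^{-c/4}.
$$
Given the last flip time $u_n\ge t/2$, the earlier flips form a Poisson process on $[0,u_n)$. One of them lies within $|a|/2$ of $u_n$ with probability at most $\lambda(t/4)|a|/2\le2c|a|/t$. This proves (5).

Finally, draw $(Y,V_0)\sim\beta_{t_0}$, so that $V_0$ is uniform and $|Y|\le t_0$. Condition on this pair and apply (5) with $a=x-Y$. $\square$

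### A.3 Proof of Proposition 2

We use Le Cam's divergence
$$
\Delta_t=\int\frac{(p_t-q_t)^2}{p_t+q_t}=2-4\int H(p_t,q_t),\qquad H(p,q)=\frac{pq}{p+q}.
$$
It satisfies $2\,\mathrm{TV}(p_t,q_t)^2\le\Delta_t\le2\,\mathrm{TV}(p_t,q_t)$. With $\theta=p/(p+q)$, we have $\partial_pH=(1-\theta)^2$, $\partial_qH=\theta^2$, and
$$
p(1-y)^2+qy^2=H(p,q)+(p+q)(y-\theta)^2\qquad\text{for all }y\in\mathbb R. \tag{6}
$$

The function $H$ is Lipschitz on the closed quadrant and smooth away from the origin. Along a characteristic, the derivatives of $p_t$, $q_t$ and $H(p_t,q_t)$ vanish almost everywhere on $\{p_t=q_t=0\}$. We set $\theta=1/2$ on that set. The chain rule and (4) then give, for almost every $t$,
$$
-\frac{d}{dt}\int H(p_t,q_t)=\lambda\sum_i\int\Big[(1-\theta)^2(p_t-p_t^i)+\theta^2\big((\bar s_iq_t)^i-\bar s_iq_t\big)\Big]. \tag{7}
$$

Fix $t,x,i$ and a pair $\{v,\mathscr R_iv\}$. Write $p,q,\theta,s,\mathsf e$ for the values of $p_t,q_t,\theta,\bar s_i,\mathsf e_i$ at $v$, and use tildes for their values at $\mathscr R_iv$. The pair contributes
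$$
J=\big[(1-\theta)^2-(1-\tilde\theta)^2\big](p-\tilde p)+\big[\theta^2-\tilde\theta^2\big](\tilde s\tilde q-sq)
$$
to the integrand of (7). Put $a=sp-\tilde p$, $\tilde a=\tilde s\tilde p-p$ and $z=|\theta-\tilde\theta|\le1$. Substituting $p-\tilde p=(\tilde s\tilde p-sp)+a-\tilde a$ and using (6) gives
$$
J=\big[s(p+q)+\tilde s(\tilde p+\tilde q)\big]z^2+\big[(1-\theta)^2-(1-\tilde\theta)^2\big](a-\tilde a).
$$
Since $sp+\tilde s\tilde p=p+\tilde p+a+\tilde a$, it follows that
$$
J\ge(p+\tilde p)z^2-3(|a|+|\tilde a|)z. \tag{8}
$$

If $p+\tilde p=0$, then $J\ge0$. Otherwise,
$$
|a|=(1+s)(p+\tilde p)\Big|\mathbf G(s)-\frac p{p+\tilde p}\Big|.
$$
Capping the network replaces $\mathbf G(s_i)$ by its maximum with $1/(1+K)$. The last factor is therefore at most $\mathsf e+\big(\frac1{1+K}-\frac p{p+\tilde p}\big)_+$, and so
$$
|a|\le(1+K)(p+\tilde p)\,\mathsf e+(\tilde p-Kp)_+.
$$
The symmetric bound holds for $\tilde a$. Insert both in (8), use $z\le1$ in the positive-part terms, and minimise the remaining quadratic in $z$:
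$$
J\ge-\tfrac92(1+K)^2(p+\tilde p)(\mathsf e^2+\tilde{\mathsf e}^2)-3(\tilde p-Kp)_+-3(p-K\tilde p)_+.
$$
Summing over pairs and over $i$, and integrating in $x$ and $t$, yields
$$
\Delta_0\le\Delta_T+18(1+K)^2L\,\ell_{\mathrm E}(s)+12\,\Gamma.
$$
The result follows because $\mathrm{TV}(\mu_\star,\bar\mu)\le\mathrm{TV}(p_0,q_0)$. $\square$

### A.4 Proof of Theorem 1

We bound the first two terms in Proposition 2.

**Initialisation.** Given $X_0$, the coordinates are independent. Proposition 1 gives
$$
\mathrm{TV}\big(p_T,\beta_{T+t_0}^{\otimes d}\big)\le de^{-c/4}+\frac{2cd(R+t_0)}T\le\frac{5cdR}{\sigma M^3}. \tag{9}
$$

**Large times.** Let $t\ge\sigma/2$, so that $t\ge2t_0$. Let $k$ be the law at time $t$ of the one-dimensional process started at the origin, and put $\beta=\beta_{t+t_0}$. Conditioning on $X_0$ and using convexity,
$$
\Gamma_i(t)\le\|(k^\flat-3k)_+\|\le\|(\beta^\flat-3\beta)_+\|+4\,\mathrm{TV}(k,\beta).
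$$
With $u=x/(t+t_0)$, the ratio $\beta^\flat/\beta=(1-vu)/(1+vu)$ is at most $3$ when $|u|\le1/2$. A $\mathrm{Beta}(c,c)$ variable is the median of $2c-1$ uniform variables, so Hoeffding's inequality gives $\beta(|u|>1/2)\le2e^{-c/4}$. Proposition 1 now yields
$$
\Gamma_i(t)\le6e^{-c/4}+16ct_0/\sigma\le22cM^{-3}. \tag{10}
$$
This bound does not depend on the data.

Together, (9) and (10) contribute at most $137\,cL\,dR/(\sigma M^3)$ in Proposition 2. We have $cL\le CM$, $dR/\sigma=\varepsilon M/C_0$ and $M\ge C_0/\varepsilon$. The contribution is thus at most $\varepsilon^2$ when $C_0$ is large.

**Small times.** Changing the sign of $V_{0,i}$ maps $(D_t,V_t)$ to $(\mathscr R_iD_t,\mathscr R_iV_t)$ and preserves its law. By (1),
$$
p_t^i(x,v)=\mathbb E\big[f(x-\mathscr R_iD_t)\,\mathbf 1\{V_t=v\}\big].
$$
The vectors $D_t$ and $\mathscr R_iD_t$ differ only in coordinate $i$, and by at most $2t$. Jensen's inequality gives $\sum_i\Gamma_i(t)\le\Omega_K(\sigma)$ for $t\le\sigma/2$. This proves (2).

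**Small times for bounded support.** Fix $i$ and condition on the other coordinates of $X_0$. By convexity, it suffices to treat the one-dimensional process started from the conditional density $f_i$, and then to average.

Split this density according to whether $f_i>B$. By subadditivity, the part with $f_i>B$ contributes at most its mass at each time. After averaging and integrating against $\lambda$, this gives at most $L\mu_\star(f_i>B)$.

Let $g_t$ be the evolution of the remaining part. By (1), $g_t\le B/2$. With $a=B/(2K)$, it follows that
$$
(g_t^\flat-Kg_t)_+\le g_t^\flat\,\mathbf 1\{g_t<a\}.
$$
Along almost every characteristic $t\mapsto(x+tv,v)$,
$$
\mathrm D(g_t\wedge a)=\lambda(g_t^\flat-g_t)\,\mathbf 1\{g_t<a\},
$$
and hence
$$
\int_0^{\sigma/2}\lambda\,g_t^\flat\,\mathbf 1\{g_t<a\}\,dt\le a+aL .
$$
The function $g_t^\flat$ vanishes outside $[-R-t,R+t]$, so only characteristics with $|x|\le R+\sigma\le2R$ contribute. Integrating over these and over both velocities gives $8Ra(1+L)\le8RLB/K$. Summing over $i$ proves the statement involving (3). $\square$

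### A.5 Proof of Corollary 1

Let $m$ be the density of $\mu_0*\mathcal N(0,\varsigma^2I_d)$. Under $m$, the conditional law of a coordinate is a mixture of laws $\mathcal N(y,\varsigma^2)$ with $|y|\le1$. Under $\mu_\star$, the conditional density is at most $\kappa$ times larger. Thus H1 holds with $R=2\kappa$.

If $f(x)>3\kappa f(x+ue_i)$, then $\log m(x)-\log m(x+ue_i)>1$. Differentiating the convolution gives $|\partial_i\log m(x)|\le(|x_i|+1)/\varsigma^2$. For $\sigma\le1$, Markov's inequality therefore yields
$$
\Omega_{3\kappa}(\sigma)\le d\sigma(R+\sigma+1)/\varsigma^2\le4\kappa d\sigma/\varsigma^2.
$$
Take $\sigma=A^{-3}$ with $A=C_1\kappa d/(\varsigma\varepsilon)$. For $C_1$ large, we have $M\le A^4$, $L=O(\log^2A)$, and
$$
6L\,\Omega_{3\kappa}(\sigma)\le\frac{24L\varepsilon^2}{C_1^2A}\le\varepsilon^2.
$$
Theorem 1 with $K=3\kappa$ completes the proof. $\square$

## B Proofs of the lower bounds

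### B.1 Masking exact answers

A single exact answer could identify a target within a countable family. We prevent this by adding a small Gaussian random function to the density. Gaussian priors are a standard tool against adaptive linear queries (Traub et al., 1988).

Let $(\chi_j)_{j\ge1}$ enumerate the functions
$$
\tfrac12\sin\langle\omega,x\rangle,\qquad\tfrac12\big(\cos\langle\omega,x\rangle-e^{-|\omega|^2/2}\big),\qquad\omega\in\mathbb Q^d.
$$
They are bounded by one and centred under $\gamma$. By uniqueness of Fourier transforms, a finite signed measure that annihilates all of them is a multiple of $\gamma$.

With independent standard Gaussians $\zeta_j$, set
$$
\xi=10^{-4}\sum_j2^{-j}\zeta_j\chi_j,\qquad\mathcal E=\{\|\xi\|_\infty\le1/6\}.
$$
Then $\int\xi\,d\gamma=0$, and $\mathbb P(\mathcal E)\ge0.999$ by Markov's inequality.

Identify the two types of query with the measures $\phi\gamma$ and $\delta_x$, and let $\mathcal M$ be their linear span. An *answer rule* is a pair $F=(h,h')$ of bounded measurable functions with $\int h\,d\gamma=1$. It acts on $m\in\mathcal M$ by integrating $h$ against the absolutely continuous part and $h'$ against the atomic part. The *masked* rule answers $F(m)+\int\xi\,dm$. A *transcript* consists of the sampler's random seed and all the answers it receives.

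**Lemma 1.** *Fix a sampler. Let $P_k$ and $P$ be the laws of its transcript under the masked rules $F_k$ and $F$. If $F_k(m)\to F(m)$ for every $m\in\mathcal M$, then*
$$
\limsup_k\mathrm{TV}(P_k,P)\le P(\text{the sampler does not halt}).
$$

*Proof.* Write $\int\xi\,dm=\langle u(m),\zeta\rangle$, where $u:\mathcal M\to\ell^2$ is linear. Condition on the seed and on the first $n-1$ answers. These determine the queries $m_1,\dots,m_n$.

Suppose first that $u(m_n)$ lies in the span of $u(m_1),\dots,u(m_{n-1})$. Then $m_n$ is a linear combination of $m_1,\dots,m_{n-1}$ and $\gamma$. Its answer is the same function of the earlier answers under every rule.

Otherwise, Gram–Schmidt gives a combination $\tilde m_n$ of $m_1,\dots,m_n$ such that $u(\tilde m_n)$ is a unit vector orthogonal to that span. Given the past, the $n$-th answer is equivalent to the answer $y_n$ to $\tilde m_n$. By induction, the component of $\zeta$ orthogonal to the observed directions remains standard Gaussian. Hence $y_n$ has conditional law $\mathcal N(F(\tilde m_n),1)$ under $P$, and $\mathcal N(F_k(\tilde m_n),1)$ under $P_k$.

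Let $\varphi$ be the standard normal density. On finite transcripts,
$$
\frac{dP_k}{dP}=\prod_n\frac{\varphi(y_n-F_k(\tilde m_n))}{\varphi(y_n-F(\tilde m_n))},
$$
where the product runs over queries of the second kind. For each fixed finite transcript this tends to one. Finally,
$$
\mathrm{TV}(P_k,P)\le P(\text{no halt})+\int_{\{\text{halt}\}}\Big(1-\frac{dP_k}{dP}\Big)_+dP,
$$
and dominated convergence applies. $\square$

### B.2 Proof of Theorem 2

**Part (i).** Suppose that such a sampler exists. Let $h_k^\pm=1\pm\frac13\sin(kx_1)$. Let $P_k^\pm$ and $P$ be the transcript laws for the masked rules $(h_k^\pm,1)$ and $(1,1)$.

On $\mathcal E$, the functions $1+\xi$ and $h_k^\pm+\xi$ take values in $[1/2,3/2]$, so they define targets in $\mathcal G_3$. The masked rules answer integral queries exactly for these targets. In particular, the sampler halts with $P$-probability at least $0.999$. The Riemann–Lebesgue lemma and Lemma 1 give
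$$
\limsup_k\mathrm{TV}(P_k^+,P_k^-)\le0.002. \tag{11}
$$

The probabilities of $A_k=\{\sin(kx_1)>0\}$ under the two targets $(h_k^\pm+\xi)\gamma$ differ by
$$
\frac23\int(\sin kx_1)_+\,d\gamma\longrightarrow\frac2{3\pi}>0.212.
$$
On $\mathcal E$ and for large $k$, accuracy $1/10$ forces the two probabilities of returning a point of $A_k$ to differ by at least $0.012$, in the same direction. Averaging over $\xi$ gives
$$
\mathrm{TV}(P_k^+,P_k^-)\ge0.999\cdot0.012-0.001>0.01,
$$
which contradicts (11).

**Part (ii).** Let $d_H$ denote Hamming distance. For $y,z\in\{-1,1\}^d$, define
$$
\Phi_z(y)=Z^{-1}\,32^{(d/4-d_H(y,z))_+},
$$
where $Z$ makes the average over $y$ equal to one. The term $y=z$ shows that $Z\ge2^{d/4}\ge16$.

Let $y_k(x)=(\operatorname{sign}\sin kx_i)_{i\le d}$, which is uniform on $\{-1,1\}^d$ under $\gamma$. Put
$$
h_k^z=\tfrac12+\tfrac12\Phi_z\circ y_k,\qquad A_k^z=\{x:d_H(y_k(x),z)<d/4\}.
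$$
We use four properties of this construction.

- The measure $h_k^z\gamma$ belongs to $\mathcal G_{32}$. Since $h_k^z\ge1/2$, the measure $(h_k^z+\xi)\gamma$ belongs to $\mathcal G_{64}$ on $\mathcal E$.
- Outside $A_k^z$, the function $h_k^z$ equals the constant $h_0=\frac12+\frac1{2Z}\le\frac{17}{32}$. On $\mathcal E$, the masked target therefore gives $A_k^z$ mass at least $1-\frac{17}{32}-\frac16>0.3$.
- By Hoeffding's inequality, any point lies in $A_k^z$ for at most a fraction $e^{-d/8}$ of the vectors $z$.
- The function $h_k^z$ is a bounded periodic function of $kx$ with mean one. Hence $\int\phi h_k^z\,d\gamma\to\int\phi\,d\gamma$ for every $\phi\in L^1(\gamma)$.

We may assume that the sampler stops after $N$ queries whatever the answers. Let $P_k^z$ and $P$ be its transcript laws under the masked rules $(h_k^z,h_0)$ and $(1,h_0)$. Let $E_k^z$ be the event that a point query or the output lies in $A_k^z$.

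The masked rule $(h_k^z,h_0)$ agrees with the exact oracle for $h_k^z+\xi$ until a point query falls in $A_k^z$. On $\mathcal E$, the run with the exact oracle returns a point of $A_k^z$ with probability at least $0.2$. Thus $P_k^z(E_k^z)\ge0.199$.

By Lemma 1, for large $k$ we have $P(E_k^z)\ge1/6$ simultaneously for all $z$. Since $P$ does not depend on $z$, averaging over $z$ gives $(N+1)e^{-d/8}\ge1/6$. $\square$

### B.3 Proof of Theorem 3

Choose the widths $w_i$ independently and uniformly among their $b$ values. Given these, choose the $\vartheta_i$ independently and uniformly in $[0,2w_i]$. Set $\Lambda=b+\log(8/\eta)$.

**The oracle.** Fix a query $(t,x,i)$ and drop the index $i$ from $w_i$ and $\vartheta_i$. Let $a^2=t/(1+t)$ and $y=x_i/(1+t)$. Let $S\ge1$ be the convolution of $2+\operatorname{sign}\sin(\pi(\cdot-\vartheta)/w)$ with $\mathcal N(0,a^2)$. Then
$$
\partial_i\log\rho_t(x)=-y+\frac{S'(y)}{(1+t)S(y)}.
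$$
Call the query *informative* if $|S'(y)|>\eta$. The oracle returns the exact score on informative queries, and $-y$ otherwise. Its error is at most $\eta$.

**Informative queries are rare.** The Fourier series of the square wave gives $|S'|\le8w^{-1}e^{-a^2/w^2}$ when $a\ge w$. A query can therefore be informative only if $w>a/\sqrt\Lambda$.

Also, $S'$ is twice an alternating sum of Gaussian densities centred on $\vartheta+w\mathbb Z$. If $r$ is the distance from $y$ to this lattice, bounding each one-sided sum by its first term gives
$$
|S'(y)|\le2a^{-1}e^{-r^2/(2a^2)}.
$$
An informative query thus has $r<a\sqrt{2\log(2/(a\eta))}$. This expression is increasing in $a\in(0,1]$.

Put $a'=a\vee2^{-b}$. The two conditions imply $w\ge a'/\sqrt\Lambda$ and $r\le a'\sqrt{2\Lambda}$. Given $w$, the distance $r$ is uniform on $[0,w/2]$. A fixed query is therefore informative with probability at most
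$$
\frac1b\sum_{\substack{w\text{ dyadic}\\w\ge a'/\sqrt\Lambda}}\min\Big(1,\frac{3a'\sqrt\Lambda}{w}\Big)\le\frac{C\log\Lambda}b. \tag{12}
$$

**Conclusion.** Some coordinate $i$ is queried at most $N/d$ times on average over the target and the seed. Let $A$ be the set on which the $i$-th factor in the definition of $h$ equals $3$. Since $w_i\le1/2$, the same Fourier series gives $|\gamma(A)-1/2|<10^{-8}$. Hence $\mu_\star(A)\ge0.74$, and the output lies in $A$ with probability at least $0.64$.

Compare this run with one using the same seed, in which all queries to coordinate $i$ receive the answer $-y$. The second run is independent of $(w_i,\vartheta_i)$, so its output lies in $A$ with probability $1/2$.

The runs agree unless the first makes more than $25N/d$ queries to coordinate $i$, or one of the first $\lfloor25N/d\rfloor$ such queries in the second is informative. Markov's inequality and (12) give
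$$
0.14\le0.04+\frac{25N}d\cdot\frac{C\log\Lambda}b,
$$
which is the stated bound. $\square$

## C Proofs of the characterisation

### C.1 Proof of Theorem 4(i)

**Sufficiency.** Gaussian convolutions are contractions of $L^1$ that converge strongly to the identity. If $\mathcal C$ is relatively compact, it follows that $\mathrm{TV}(\rho_t,\mu_\star)\to0$ as $t\to0$, uniformly on $\mathcal C$.

We combine this with the following consequence of the early stopping theorem of Chen et al. (2023). For each $d$, each $\varepsilon>0$ and each sufficiently small $t>0$, there are $N$ and $\eta$ such that, for every law on $[-1,1]^d$ and every $\eta$-accurate score estimate, an $N$-step discretisation of the reverse diffusion returns a law within $\varepsilon$ of $\rho_t$. Their Ornstein–Uhlenbeck parametrisation differs from ours by a rescaling of time and space. This proves sufficiency.

**Necessity.** Take a sequence in $\mathcal C$. Since the cube is compact, a subsequence $\mu^n$ converges weakly as measures to a probability measure $\mu^\infty$. We show that this subsequence is Cauchy in total variation.

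Fix $\varepsilon$, and take the corresponding tolerance $\eta$ and sampler with at most $N$ queries. Run the sampler on the exact scores of $\mu^\infty$, and let $Q$ be its output law. There is $\tau>0$ such that, with probability at least $1-\varepsilon$, every query has $t\ge\tau$.

The score equals $(\mathbb E[X_0\mid X_0+\sqrt t\,G=x]-x)/t$, with $G\sim\gamma$ independent of $X_0$. The scores of $\mu^n$ and $\mu^\infty$ therefore differ by at most $2\sqrt d/t$. Their difference tends to zero uniformly on compact subsets of $(0,\infty)\times\mathbb R^d$. The laws $\rho_t^n$ are uniformly tight for bounded $t$. These three facts imply
$$
\sup_{t\ge\tau}\ t\,\mathbb E_{\rho_t^n}\big|\nabla\log\rho_t^n-\nabla\log\rho_t^\infty\big|^2\longrightarrow0.
$$

Consider the network that equals the score of $\mu^\infty$ for $t\ge\tau$ and the score of $\mu^n$ for $t<\tau$. For large $n$ it is $\eta$-accurate for $\mu^n$. The resulting output is within $\varepsilon$ of both $\mu^n$ and $Q$. Hence $\mathrm{TV}(\mu^n,\mu^{n'})\le4\varepsilon$ for all large $n,n'$. $\square$

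### C.2 Proof of Theorem 4(ii)

**(a) implies (b).** Take $g_{\mu_\star}(x,v,t,i)=\mathbf G(r_i(x,v,t))$. A uniform approximation within $\eta$, clipped to $[0,1]$, defines a Zig-Zag network with $\ell_{\mathrm E}\le2d\eta^2$.

**(b) implies (c).** Fix $\varepsilon$ and the corresponding $N$ and $\eta$, and let $m=\lceil1/\eta\rceil$. Rounding $g_{\mu_\star}$ to a fixed grid of $m$ values gives an $\eta$-accurate network. Given the seed, the output is then determined by one of $m^N$ strings of answers.

Let $Q$ be the output law when this string is uniformly random. It does not depend on the target, and
$$
\mu_\star(A)\le\varepsilon+m^NQ(A)\qquad\text{for all }\mu_\star\in\mathcal C\text{ and all Borel }A. \tag{13}
$$
Each $\mu_\star$ has a density. By removing a null set from $A$, we may replace $Q$ in (13) by its absolutely continuous part. It follows that $\mu_\star(A)\le2\varepsilon$, uniformly on $\mathcal C$, whenever $A$ has sufficiently small volume. This is uniform integrability, which is equivalent to (c) by the Dunford–Pettis theorem.

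**(c) implies (a).** Let $f_{-i}$ be the marginal density of the coordinates other than $i$. Since $f_i=f/f_{-i}$,
$$
\mu_\star(f_i>B)\le\mu_\star(f>\sqrt B)+\mu_\star(f_{-i}<B^{-1/2})\le\mu_\star(f>\sqrt B)+2^{d-1}B^{-1/2}.
$$
By uniform integrability, the right-hand side tends to zero uniformly on $\mathcal C$ as $B\to\infty$.

Apply Theorem 1 with $R=\sigma=1$ and with (3). The value of $L$ depends only on $d$ and $\varepsilon$. Choose $B$, then $K$, and then $\eta$, so that the right-hand side of (2) is at most $4\varepsilon^2$. Stopping Algorithm 1 after a sufficiently large fixed number of evaluations changes its output law by at most $\varepsilon$. The resulting sampler has accuracy $3\varepsilon$ on $\mathcal C$. $\square$

### C.3 Proof of Proposition 3

The derivation of (13) does not use bounded support. Apply it with $\varepsilon=1/10$ to the targets $h_1^z\gamma\in\mathcal G_{32}$ and the sets $A_1^z$ of Appendix B.2. Each target gives its own set mass at least $15/32$. Averaging over $z$ yields
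$$
\frac{15}{32}\le\frac1{10}+m^Ne^{-d/8}.
$$
Therefore $N\log m\ge d/8-2$. $\square$
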